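# The Basin of Attraction of Iterative Likelihood Adjusted Semidefinite Programs in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusters with different shapes are usually fitted by alternating between label updates and covariance updates. The iterative likelihood adjusted semidefinite program (iLA-SDP) of Zhuang, Chen and Yang (2023) solves each label update globally, and in low-dimensional experiments it is remarkably insensitive to its initial labels. We ask how many wrong labels it can correct when the dimension $p$ and the sample size $n$ satisfy $\sqrt{n\log n}\ll p\ll n$. We find a sharp threshold in terms of the centroid separation and the Stein loss between the covariances. For well-separated clusters of similar shape, the critical fraction of randomized labels is $n/p^2$. Below the corresponding number of errors, iLA-SDP recovers the true partition exactly in $o(\log n)$ iterations, even if the errors are chosen adversarially. Above the critical fraction, the unique solution of the SDP is the initial partition, so no label is ever corrected. The EM algorithm has the same threshold. A linear correction to the SDP objective provably enlarges the basin.

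## 1 Introduction

Gaussian mixture models (GMM) with cluster-specific covariances are a standard description of heterogeneous data. Their likelihood is non-convex, and the expectation-maximization (EM) algorithm can be trapped even by well-separated mixtures (Jin et al., 2016). For a common isotropic covariance, convex relaxation removes this difficulty. The semidefinite program (SDP) of Peng and Wei (2007) needs no initialization and attains the optimal threshold for exact recovery (Chen and Yang, 2021).

Zhuang, Chen and Yang (2023) carried this approach to heterogeneous clusters. Their iLA-SDP alternates between an SDP with one membership matrix per cluster and a closed-form covariance update. The centroids are profiled out, so the old labels reach the next SDP only through the estimated covariances. In an experiment with $p=4$, they randomize a fraction $\alpha$ of the initial labels and find iLA-SDP more stable than EM as $\alpha$ approaches one. They also suggest that it is more stable in high dimensions. Their recovery theorem assumes known covariances, and for the iteration they prove monotonicity of the objective.

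This leaves a basic question: *how many wrong labels can iLA-SDP correct?*

**Our contributions.** We answer the question for $K$ clusters of size $m=n/K$ when $\sqrt{n\log n}\ll p\ll n$. Throughout this range, labeled sample covariances are consistent in operator norm. Let $\Delta$ be the Mahalanobis separation of two clusters and $J$ the Stein loss between their covariances. Whether $t$ misplaced points are corrected is decided by comparing

$$
J+\frac{\Delta^2}{1+t\Delta^2/m}\qquad\text{with}\qquad\frac{p^2}{m}.
$$

The criterion is sharp for $K=2$, and for every fixed $K$ when each centroid is far from the affine hull of the others.

First, when the left side is smaller, the SDP is tight at the wrong partition. More separation cannot repair this, because the second term never exceeds $m/t$. For clusters of similar shape, almost every labeling is a fixed point.

Second, when the left side is larger, iLA-SDP reaches the true partition from all such initializations simultaneously. To our knowledge this is the first recovery theorem for iLA-SDP with estimated covariances. It uses no sample splitting and allows fractional iterates of any rank.

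Third, both statements hold for EM and hard EM. In this range of dimensions the SDP therefore tolerates no more errors than EM does. The closest guarantee for hard EM with unrestricted covariances requires fixed or slowly growing dimension (Chen and Zhang, 2024). The closest failure result concerns Lloyd's algorithm at high noise with $p\gg n$ (Lederman et al., 2026).

Section 2 puts the algorithms in a common form, Section 3 states the results, and Section 4 discusses their limits. Related work and all proofs are in the Appendix.

## 2 Alternating maximization: a common formulation

Fix $K\ge2$, and let $G=(G_1,\dots,G_K)$ partition $[n]$ into sets of size $m$. We observe the independent columns of $X\in\mathbb R^{p\times n}$, where

$$
X_i=\mu_a+\epsilon_i,\qquad \epsilon_i\sim N(0,\Sigma_a),\qquad i\in G_a .
$$

The parameters may depend on $n$, and "w.h.p." means with probability tending to one. We write $\|x\|_A^2=x^\top Ax$. An unmarked norm is the Euclidean or operator norm.

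A *state* is a tuple $Z=(Z_1,\dots,Z_K)$ of positive semidefinite, entrywise nonnegative $n\times n$ matrices with $\sum_kZ_k\mathbf 1=\mathbf 1$ and $\sum_k\operatorname{tr}Z_k\le K$. Put

$$
w_k=Z_k\mathbf 1,\qquad m_k=\mathbf 1^\top w_k,\qquad L_k=\operatorname{diag}(w_k)-Z_k,\qquad S_k=XL_kX^\top/m_k .
$$

A partition $P$ gives the state $Z^P_k=\mathbf 1_{P_k}\mathbf 1_{P_k}^\top/|P_k|$, for which $S_k$ is the sample covariance of $P_k$.

One step of iLA-SDP replaces $Z$ by any minimizer $Z'$ of

$$
F_Z(Z')=\sum_{k}\sum_{i,j}Z'_{k,ij}\Big[\tfrac12\|X_i-X_j\|^2_{S_k^{-1}}+\log\det S_k\Big] \tag{1}
$$

over states of total trace exactly $K$. This is the iteration in Algorithm 1 of Zhuang, Chen and Yang (2023), run without early stopping.

EM moves among the states of the form $Z_k=w_kw_k^\top/m_k$. It computes

$$
\hat\mu_k=Xw_k/m_k,\qquad Q_k(i)=\|X_i-\hat\mu_k\|^2_{S_k^{-1}}+\log\det S_k,
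$$

and sets $w'_{k,i}\propto m_ke^{-Q_k(i)/2}$. Hard EM assigns $i$ to the minimizer of $Q_k(i)$.

Let $J(A,B)=\operatorname{tr}(B^{-1}A-I)-\log\det(B^{-1}A)$ be the Stein loss, and set

$$
v=\frac{p^2}{m},\qquad J_{ka}=J(\Sigma_a,\Sigma_k),\qquad \Delta_{ka}=\|\mu_a-\mu_k\|_{\Sigma_k^{-1}} .
$$

Let $h_{ka}$ be the distance, in the norm $\|\cdot\|_{\Sigma_k^{-1}}$, from $\mu_a$ to the affine hull of the other centroids. For $K=2$ it equals $\Delta_{ka}$. The subscripts min and max range over $k\ne a$. We assume throughout:

- **(A1)** $\sqrt{n\log n}\ll p\ll n$.
- **(A2)** $\Sigma_a\preceq M\Sigma_k$ for all $a,k$ and a constant $M$, and $J_{\max}=O(v+J_{\min})$.
- **(A3)** $\log(1+\Delta_{\max})=o(v)$.

The second part of (A2) is automatic for $K=2$. Since $v\gg\log n$, (A3) allows any separation polynomial in $n$. Below, $\delta\in(0,1)$ is an arbitrary constant.

## 3 The basin of attraction of iLA-SDP

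### 3.1 Wrong partitions as fixed points

For a partition $P$, let $\pi_{ka}=|P_k\cap G_a|/|P_k|$, and define

$$
\bar\mu_k=\sum_a\pi_{ka}\mu_a,\qquad \bar\Sigma_k=\sum_a\pi_{ka}\Sigma_a,\qquad T_k=\bar\Sigma_k+\sum_a\pi_{ka}(\mu_a-\bar\mu_k)(\mu_a-\bar\mu_k)^\top .
$$

Thus $\bar\mu_k$ and $T_k$ are the population mean and covariance of the group $P_k$.

**Theorem 1 (Fixed points of iLA-SDP).** Suppose $J_{\max}=O(v)$. Let $P$ be a deterministic partition with $|P_k|=(1+o(1))m$ such that

$$
J(\Sigma_a,\bar\Sigma_k)+\|\mu_a-\bar\mu_k\|^2_{T_k^{-1}}\le(1-\delta)v\qquad\text{whenever }\pi_{ka}>0. \tag{2}
$$

Then w.h.p. $Z^P$ is the unique minimizer of $F_{Z^P}$. In particular, iLA-SDP started at $P$ never leaves it.

Two effects explain (2). Including a point in a sample covariance lowers its own squared Mahalanobis distance from about $p$ to about $p/(1+p/m)\approx p-v$. Every point is therefore paid $v$ to keep its label. At the same time, misplaced points stretch the covariance of their host in the direction that would reveal them. Since $T_k\succeq\pi_{ka}(\mu_a-\bar\mu_k)(\mu_a-\bar\mu_k)^\top$, at every separation we have

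$$
\|\mu_a-\bar\mu_k\|^2_{T_k^{-1}}\le1/\pi_{ka}. \tag{3}
$$

### 3.2 Exact recovery and the critical number of errors

Let $\mathcal Z_t$ be the set of states with $\mathbf 1_{G_a}^\top w_k\le t$ for all $k\ne a$. It contains every partition in which each group has at most $t$ points from each other cluster.

**Theorem 2 (Exact recovery for iLA-SDP).** Let $1\le t=o(m)$, and suppose that

$$
J_{ka}+\frac{h_{ka}^2}{1+th_{ka}^2/m}\ge(1+\delta)v\qquad\text{for all }k\ne a. \tag{4}
$$

Then w.h.p., simultaneously for all initial states in $\mathcal Z_t$, all covariance iterates are positive definite, and iLA-SDP reaches $Z^G$ in $o(\log n)$ steps and stays there.

The initial state in Theorem 2 may depend on the data in any way. The two theorems match in terms of

$$
\Psi(t)=\min_{k\ne a}\Big\{J_{ka}+\frac{\Delta_{ka}^2}{1+t\Delta_{ka}^2/m}\Big\}.
$$

**Corollary 3 (Sharp radius of the basin).** Suppose $K=2$ or $h_{\min}^2\gg v$. Let $t=o(m)$ be a positive integer.

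1. If $\Psi(t)\ge(1+\delta)v$, then w.h.p. iLA-SDP recovers $G$ from every state in $\mathcal Z_t$.
2. If $\Psi(t)\le(1-\delta)v$, let $(k,a)$ attain the minimum and move any $t$ prespecified points from $G_a$ to $G_k$. W.h.p. the resulting partition is a fixed point.

When $h_{\min}^2\gg v$ and $J_{\min}\le(1-\delta)v$, the critical value is $t\sim m/(v-J_{\min})$. For clusters of similar shape this is $(m/p)^2$. Adversarial and prespecified errors have the same critical value.

We next apply the theorems to randomly perturbed labels. The hypothesis $J_{\max}=o(v)$ below holds, for example, when the covariances differ by matrices of bounded rank.

**Corollary 4 (Random perturbation of the labels).** Suppose $J_{\max}=o(v)$. Independently replace each true label by a uniform label with probability $\alpha$.

1. If $\alpha\le(1-\delta)n/p^2$ and $h_{\min}^2\gg v$, then w.h.p. iLA-SDP recovers $G$.
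2. If $\alpha\ge(1+\delta)n/p^2$, then w.h.p. iLA-SDP returns its initial partition.

Taking $\alpha=1$ shows that w.h.p. all but a vanishing fraction of the $K^n$ labelings are fixed points. This happens on easy instances. If $\Sigma_k=I$ and $\Delta_{\min}^2\ge(8+\delta)\log n$, the unadjusted SDP recovers $G$ with no initialization (Chen and Yang, 2021). On the same data, iLA-SDP started with one percent of the labels randomized corrects none of them.

### 3.3 Connections with EM, and a corrected iLA-SDP

**Theorem 5 (EM has the same threshold).** Under the hypotheses of Theorem 1, w.h.p. hard EM started at $P$ stays at $P$, and the EM weights stay within $e^{-\delta v/10}$ of their initial values forever. Under the hypotheses of Theorem 2, w.h.p. the following holds for all of their initial states in $\mathcal Z_t$. From some iteration $o(\log n)$ onward, hard EM equals $G$, and the EM weights satisfy $\sum_k\|w_k-\mathbf 1_{G_k}\|_1=o(1)$. Hence Corollaries 3 and 4 hold for hard EM and for rounded EM.

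The proofs show that the payment for keeping a label is, to leading order, linear in the old weights. It can therefore be offset without leaving the class of SDPs.

**Proposition 6 (A larger basin).** Fix $\beta\in[0,1)$ and add $\beta v\sum_kw_k^\top Z'_k\mathbf 1$ to the objective (1). For this iteration, Theorem 2 holds with the right side of (4) replaced by $(1+\delta)(1-\beta)v$.

For well-separated clusters of similar shape, the correction multiplies the guaranteed radius by $1/(1-\beta)$. The gain is larger when $\delta v\le J_{\min}\le(1-\delta)v$. The original iteration then tolerates only $O(n^2/p^2)$ errors, while for $\beta$ close to one the corrected iteration tolerates any $o(n)$ errors.

## 4 Discussion

Profiling out the centroids does not remove the dependence on the initial labels, because the covariance estimates retain those labels when $p^2\gg n\log n$. Our results do not cover $p=O(\sqrt{n\log n})$, so they are consistent with the advantage over EM observed at $p=4$. They also leave open $p\asymp n$, unequal cluster sizes, and the exact radius when $K\ge3$ and the centroids are nearly affinely dependent. Finally, Theorem 1 concerns partitions chosen independently of the data. A particular data-driven initializer may succeed outside $\mathcal Z_t$.

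## A Appendix

**Related works.** Silva-Sánchez and Lederman (2025) and Lederman et al. (2026) showed that a point's influence on its own centroid can freeze Lloyd's algorithm. Their result covers all nearly balanced partitions simultaneously, for two clusters at high noise with $p\gtrsim n^3$. They suggest that EM behaves similarly, and *Hartigan-EM* (2026) reports stalled EM fits and proposes one-sample updates to escape them. Here the influence acts through the covariances. It appears at much smaller dimension, persists at large separation, and survives a global convex relaxation.

Local convergence of EM for spherical mixtures is studied by Balakrishnan, Wainwright and Yu (2017), Kwon and Caramanis (2020), and Segol and Nadler (2021). Huang and Gu (2025) treat high-dimensional anisotropic mixtures by estimating covariances only in a spectral embedding. Davis, Díaz and Wang (2021) give evidence of a computational barrier at $n\ll p^2$ for unknown covariance without a warm start. Our threshold concerns starts in which almost all labels are correct.

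The effect in (3) is the masking of robust statistics (Rousseeuw and van Zomeren, 1990). The correction in Proposition 6 resembles the Onsager term of Donoho, Maleki and Montanari (2009). Lemma 7 adapts a trace argument familiar from the $K$-means SDP (Giraud and Verzelen, 2018). The proof of Lemma 9 follows the decoupling method for independent columns in Vershynin (2012). A similar Gram matrix appears in ellipsoid fitting (Bandeira et al., 2023).

### A.1 Deterministic bounds

Fix a reference partition $P$ with $|P_k|\ge m/2$. Given a state $Z$, put $e_i=1-w_{k,i}$ for $i\in P_k$, and let $E=\sum_ie_i$ be the total misplaced weight. Primed symbols refer to a second state $Z'$.

**Lemma 7 (Consequences of the trace constraint).** If $B\mathbf 1_{P_k}=0$ and $z\perp\mathbf 1_{P_k}$, then

$$
\operatorname{tr}(BZ_kB^\top)\le6\|B\|^2E/m,\qquad |z^\top Z_k\mathbf 1_{P_k^c}|\le\sqrt{6/m}\,\|z\|E .
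$$

If $E=0$, then $Z=Z^P$.

*Proof.* Let $\Pi=I-\sum_lZ_l^P$, an orthogonal projection, and let $\bar Z=\sum_lZ_l$. The trace and row-sum constraints give

$$
\operatorname{tr}(\Pi Z_k)\le\operatorname{tr}(\Pi\bar Z)\le\sum_l\frac{\mathbf 1_{P_l}^\top\bar Z\mathbf 1_{P_l^c}}{|P_l|}\le\frac{4E}m .
$$

The last step holds because, for every $l$, a pair joining two groups has an endpoint outside $P_l$. Also $\sum_{l\ne k}\operatorname{tr}(Z_l^PZ_k)\le2E/m$. Hence $\operatorname{tr}((I-Z_k^P)Z_k)\le6E/m$, which gives the first and last claims. The second follows from the first, Cauchy–Schwarz, and $\mathbf 1_{P_k^c}^\top Z_k\mathbf 1_{P_k^c}\le E$. ∎

Let $U$ be the span of the centroid differences, and let $d=\dim U<K$. Decompose

$$
S_k^{-1/2}(X_i-\bar X_{P_k})=f_{k,i}+b_{k,i},\qquad f_{k,i}\in S_k^{-1/2}U,\quad b_{k,i}\perp S_k^{-1/2}U,
$$

where $\bar X_{P_k}$ is the sample mean of $P_k$. Define the *score* $q_k(i)=\|b_{k,i}\|^2+\log\det S_k$. Let $B_k$ have columns $b_{k,i}$, and let $\tilde B_k$ have columns $f_{k,i}\mathbf 1\{i\in P_k\}$.

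**Lemma 8 (Excess cost).** If $\|B_k\|^2+\|\tilde B_k\|^2=O(m)$ for all $k$, then every state $Z'$ satisfies

$$
\begin{aligned}
F_Z(Z')-F_Z(Z^P)\ge{}&\sum_{k\ne l}\sum_{i\in P_l}w'_{k,i}\big[q_k(i)-q_l(i)-\|f_{l,i}\|^2\big]\\
&+\sum_k\sum_{i\notin P_k,\,j\in P_k}Z'_{k,ij}\big[\|f_{k,i}-f_{k,j}\|^2-\|f_{k,j}\|^2\big]-O(E').
\end{aligned}
$$

*Proof.* The $k$-th term of (1) equals

$$
\sum_iw'_{k,i}q_k(i)-\operatorname{tr}(B_kZ'_kB_k^\top)+\tfrac12\sum_{i,j}Z'_{k,ij}\|f_{k,i}-f_{k,j}\|^2 .
$$

In the last sum, discard the pairs with both endpoints outside $P_k$. The pairs inside $P_k$ contribute

$$
\sum_{j\in P_k}\big(w'_{k,j}-(Z'_k\mathbf 1_{P_k^c})_j\big)\|f_{k,j}\|^2-\operatorname{tr}(\tilde B_kZ'_k\tilde B_k^\top).
$$

Both traces are $O(E')$ by Lemma 7. Subtract $F_Z(Z^P)=\sum_k\sum_{i\in P_k}(q_k(i)+\|f_{k,i}\|^2)$ and use $\sum_kw'_{k,i}=1$. ∎

### A.2 Coordinates and concentration bounds

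From now on $P$ is deterministic, $|P_k|=(1+o(1))m$, and

$$
\Theta=v+J_{\max}.
$$

All $O(\cdot)$ and $o(\cdot)$ bounds are deterministic, hold on one event of probability $1-o(1)$, and are uniform over the indices and states considered.

For matrices with spectra in a fixed compact subset of $(0,\infty)$,

$$
J(A,B)\asymp\|A-B\|_F^2,\qquad |J(A,B')-J(A,B)|\le C\big(\|A-B\|_F+\|B'-B\|_F\big)\|B'-B\|_F. \tag{5}
$$

The second bound follows from $\nabla_BJ=B^{-1}(B-A)B^{-1}$.

Put $\ell_i=\|\epsilon_i\|^2_{\Sigma_a^{-1}}+\log\det\Sigma_a$ for $i\in G_a$. The quantities $q_k(i)-\ell_i$, and the inner products among the $f$'s and among the $b$'s, are affine invariant. When studying a fixed $k$, we may therefore assume

$$
\bar\mu_k=0,\qquad\bar\Sigma_k=I,\qquad U=\mathbb R^d\times\{0\}.
$$

Write $\epsilon_i=(\zeta_i,y_i)$ and $X_i=(\nu_i+\zeta_i,y_i)$. The subscripts $x,y$ denote the two coordinate blocks, and $\bar\epsilon=(\bar\zeta,\bar y)$ is the average over $P_k$. Let $\mathcal E$ and $\nu$ have columns $\epsilon_i$ and $\nu_i$, and let $\Omega_i=\operatorname{Cov}(y_i)$. Each $\Sigma_a$ has spectrum in $[1/M,M]$, and $\|\Sigma_a-I\|_F^2=O(\Theta)$ by (5).

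We use the Gaussian Hanson–Wright inequality. If $g\sim N(0,\Omega)$ with $\|\Omega\|\le M$, and $B$ is independent of $g$, then with probability at least $1-n^{-3}$,

$$
|g^\top Bg-\operatorname{tr}(B\Omega)|\le C\big(\|B\|_F\sqrt{\log n}+\|B\|\log n\big). \tag{6}
$$

Standard Gaussian tail and net bounds (Vershynin, 2012) give, w.h.p.,

$$
\begin{gathered}
\|\mathcal E\|=O(\sqrt m),\qquad \|\bar\epsilon\|+\Big\|\frac1{|P_k|}\sum_{j\in P_k}\epsilon_j\epsilon_j^\top-I\Big\|=O(\sqrt{p/m}),\\
\|\zeta_i\|^2=O(\log n),\qquad\|y_i\|^2=O(p),\qquad|y_i^\top y_j|=O(\sqrt{p\log n})\quad(i\ne j).
\end{gathered} \tag{7}
$$

With a union bound, they also show that every set of $s$ columns of $\mathcal E$ has squared operator norm $O(p+s\log(en/s))$. Any $c\in[0,1]^n$ is a convex combination of indicators of sets of size at most $\lceil\|c\|_1\rceil$. Consequently

$$
\Big\|\sum_ic_i\epsilon_i\epsilon_i^\top\Big\|=O\big(p+\sqrt{n\|c\|_1}\big)\qquad\text{for all }c\in[0,1]^n. \tag{8}
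$$

Let $Y_i=y_iy_i^\top-\Omega_i$. Define $\Phi(B)=(\operatorname{tr}(Y_iB))_{i\le n}$ on symmetric matrices with the Frobenius norm. Its adjoint is $\Phi^*u=\sum_iu_iY_i$.

**Lemma 9 (Near orthogonality).** W.h.p., $\|y_i\|^4/m=v+o(\Theta)$ for all $i$, $\|\Phi\|=O(p)$, and $\|\Phi\Phi^*/m-vI\|=o(\Theta)$.

*Proof.* Let $H=\Phi\Phi^*$, so that $H_{ij}=\operatorname{tr}(Y_iY_j)$. By (6), $\|y_i\|^2=p+O(\sqrt{p\Theta})$. Together with (7), this gives

$$
\|y_i\|^4/m=v+O(\sqrt{p/m}\,\sqrt{v\Theta})=v+o(\Theta).
$$

Since $H_{ii}=\|y_i\|^4+O(p)$, it remains to show that the off-diagonal part $H^\circ$ has norm $o(p^2)$.

For a uniformly random subset $A\subset[n]$, Jensen's inequality gives $\mathbb E\|H^\circ\|\le4\mathbb E\|H_{A,A^c}\|$. Condition on $A$ and $(y_j)_{j\notin A}$. Gaussian quadratic forms satisfy $\mathbb E[\operatorname{tr}(Y_iB)]^{r}\le C\|B\|_F^{r}$ for $r=2,4$. Thus the rows of $H_{A,A^c}$ are independent, with second-moment matrices at most $CH_{A^c,A^c}$.

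For independent positive semidefinite matrices $W_i$ of order at most $n$, Tropp (2016) proves

$$
\mathbb E\Big\|\sum_iW_i\Big\|\le2\Big\|\sum_i\mathbb EW_i\Big\|+C\log n\;\mathbb E\max_i\|W_i\| .
$$

Apply this to the outer products of the rows. With $s_i=\sum_{j\ne i}H_{ij}^2$, we obtain

$$
(\mathbb E\|H^\circ\|)^2\le Cn\big(p^2+\mathbb E\|H^\circ\|\big)+C\log n\;\mathbb E\max_is_i .
$$

Given $y_i$, the variable $s_i$ has mean at most $CnH_{ii}$ and variance at most $CnH_{ii}^2$. Hence

$$
\mathbb E\max_is_i\le Cn\,\mathbb E\max_iH_{ii}+\Big(Cn\sum_i\mathbb EH_{ii}^2\Big)^{1/2}=O(np^2).
$$

It follows that $\mathbb E\|H^\circ\|=O(p\sqrt{n\log n}+n)=o(p^2)$. Markov's inequality completes the proof. ∎

We next express $f$ and $b$ in these coordinates. For a state $Z$, define

$$
T=I+\frac{\nu L_k\nu^\top}{m_k},\qquad\tilde\nu=T^{-1/2}\nu,\qquad N=\frac{\mathcal EL_k\mathcal E^\top}{m_k},\qquad\Lambda=\frac{\tilde\nu L_k\mathcal E^\top}{m_k},
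$$

$$
V=N_{yy},\qquad\Gamma=(\Lambda_y+T^{-1/2}N_{xy})V^{-1}.
$$

Suppose $\|N-I\|+\|\Lambda\|=o(1)$. Multiplying the first $d$ coordinates by $T^{-1/2}$ then turns $S_k$ into $I+o(1)$. In particular, $S_k\succeq(1-o(1))I$. By (A3), $\log\det T=o(v)$. Block inversion gives

$$
q_k(i)=\|y_i-\bar y\|^2_{V^{-1}}+\log\det V+o(v),\qquad\|B_k\|^2=O(m), \tag{9}
$$

and, up to an isometry,

$$
f_{k,i}=(I+o(1))\big[\tilde\nu_i+T^{-1/2}(\zeta_i-\bar\zeta)-\Gamma(y_i-\bar y)\big]. \tag{10}
$$

The matrix $I+o(1)$ in (10) does not depend on $i$. By (7), the bracket equals $\tilde\nu_i-\Gamma y_i+O(\sqrt{\log n})$.

### A.3 Estimates for the scores

Call a vector $g$ *flat* if $\|g\|=O(\sqrt{p/m})$ and $\max_i|g^\top y_i|=o(\sqrt v)$. By (7), every vector of norm $o(\sqrt{p/m})$ is flat. Flatness is therefore preserved under multiplication by $I+o(1)$, as well as under bounded linear combinations.

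Suppose $g=\sum_jg_j$, where $g_j$ depends only on $\epsilon_j$, $\|g\|=O(\sqrt{p/m})$, and $\max_j\|g_j\|=o(\sqrt{p/m})$. Then $g$ is flat w.h.p. Indeed, $g-g_i$ is independent of $y_i$, so $(g-g_i)^\top y_i=O(\sqrt{p\log n/m})=o(\sqrt v)$ for all $i$.

**Lemma 10 (Scores at a partition).** Suppose $\|\mu_a-\bar\mu_k\|^2_{T_k^{-1}}\le v$ whenever $\pi_{ka}>0$. At $Z=Z^P$, w.h.p. the hypothesis of Lemma 8 holds, the rows of $N_{xy}$ are flat, and

$$
q_k(i)=\ell_i+J(\Sigma_a,\bar\Sigma_k)+v\big(\tfrac12-\mathbf 1\{i\in P_k\}\big)+o(\Theta)\qquad(i\in G_a),
$$

$$
\|f_{k,i}\|^2=\|\mu_a-\bar\mu_k\|^2_{T_k^{-1}}+o(v)\qquad(i\in G_a\cap P_k).
$$

*Proof.* Here $T_k=\operatorname{diag}(T,I)$ and $\Lambda=m_k^{-1}\sum_{j\in P_k}\tilde\nu_j\epsilon_j^\top$. Each row of $\Lambda$ is centered Gaussian with covariance at most $MI/m_k$. With (7), this gives $\|N-I\|+\|\Lambda\|=O(\sqrt{p/m})$, so (9) and (10) apply.

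Since $\|\tilde\nu_j\|^2\le v=o(m)$ on $P_k$, the criterion above shows that $\bar y$ and the rows of $\Lambda_y$ and $N_{xy}$ are flat. Hence so are the rows of $\Gamma$, and (10) gives the formula for $\|f_{k,i}\|^2$. Because $S_k$ is the sample covariance of $P_k$, we also have $\|\tilde B_k\|_F^2=dm_k$.

Let $W=m_k^{-1}\sum_{j\in P_k}y_jy_j^\top$. Then $W-I=\Phi^*\mathbf 1_{P_k}/m_k$, and Lemma 9 gives $\|W-I\|_F^2=v+o(\Theta)$. As $\|W-I\|=o(1)$, expansion in the eigenvalues yields

$$
\operatorname{tr}(W^{-1}-I)+\log\det W=v/2+o(\Theta).
$$

Next write $W^{-1}-I=-(W-I)+(W-I)^2W^{-1}$, and take the trace against $\Omega_i-I$. The first term gives a centered variable of variance $O(\Theta/m)$, and there are at most $K$ distinct matrices $\Omega_i$. The second term has Frobenius norm $o(\sqrt\Theta)$. Therefore

$$
\operatorname{tr}\big((W^{-1}-I)\Omega_i\big)+\log\det W=v/2+o(\Theta).
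$$

Let $W_i$ be $W$ with its $i$-th summand deleted, if there is one. It is independent of $y_i$, and $W_i^{-1}-W^{-1}$ has rank at most one and norm $O(p/m)$. Apply (6) to $W_i^{-1}-I$. For $s=y_i^\top W_i^{-1}y_i$, this gives

$$
s+\log\det W=\|y_i\|^2+v/2+o(\Theta).
$$

If $i\in P_k$, the Sherman–Morrison formula gives

$$
y_i^\top W^{-1}y_i=\frac{s}{1+s/m_k}=s-v+o(\Theta),
$$

where we used $s=(1+o(1))\|y_i\|^2$ and Lemma 9.

Since $V=W-\bar y\bar y^\top$ and $W^{-1}\bar y$ is flat, (9) and Sherman–Morrison give $q_k(i)=y_i^\top W^{-1}y_i+\log\det W+o(v)$. Finally, $\|y_i\|^2=\|\epsilon_i\|^2+O(\log n)$, and (6) applied to $I-\Sigma_a^{-1}$ gives $\|\epsilon_i\|^2=\ell_i+J(\Sigma_a,I)+o(\Theta)$. ∎

For the rest of this subsection, $P=G$. Call $r\in\mathbb R^n$ *negligible* at a state with misplaced weight $E$ if

$$
r=r'+r'',\qquad\|r'\|_\infty\le\eta\Theta,\qquad\|r''\|\le\eta\Theta\sqrt E,
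$$

where $\eta\to0$ does not depend on the state. Negligibility is preserved under sums and entrywise domination in absolute value. If $r\ge0$ is negligible, so is $(\sqrt{\Theta r_i})_i$, because $\sqrt{\Theta r_i}\le\sqrt\eta\,\Theta+r_i/\sqrt\eta$. Put

$$
D_{ka}=\min\Big\{\frac{h_{ka}^2}{1+th_{ka}^2/m},\,2\Theta\Big\}.
$$

**Lemma 11 (Scores near the truth).** Let $1\le t=o(m)$. W.h.p. every $Z\in\mathcal Z_t$ has positive definite covariances and satisfies the hypothesis of Lemma 8. Moreover, there is a negligible $r\ge0$ such that

$$
\big|q_k(i)-\ell_i-J_{ka}-v(\tfrac12-w_{k,i})\big|\le r_i\qquad(i\in G_a,\ \text{all }k,a), \tag{11}
$$

$$
\|f_{k,j}\|^2\le r_j,\qquad\|f_{k,i}\|^2\ge D_{ka}-r_i\qquad(j\in G_k,\ i\in G_a,\ a\ne k). \tag{12}
$$

*Proof.* Fix $k$. We work on the events (7) and (8) and those of Lemmas 9 and 10 for $P=G$. The rest of the argument is deterministic.

Let $u=w_k-\mathbf 1_{G_k}$. Then $\|u\|_\infty\le1$ and $\|u\|^2\le\|u\|_1\le E\le K^2t=o(m)$. A superscript $0$ denotes the value of a quantity at $Z^G$.

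*Step 1: the covariance.* Put $\mathcal E_0=\mathcal E-\bar\epsilon\mathbf 1^\top$. Since $L_k\mathbf 1=0$,

$$
m_kN=\sum_iw_{k,i}(\epsilon_i-\bar\epsilon)(\epsilon_i-\bar\epsilon)^\top-\mathcal E_0Z_k\mathcal E_0^\top .
$$

The last matrix has trace $O(E)$ by Lemma 7, and $\|\mathcal Eu\|\|\bar\epsilon\|=O(\sqrt{pE})$. Thus

$$
m_k(N-N^0)=\sum_iu_i(\epsilon_i\epsilon_i^\top-N^0)+R,\qquad\|R\|_F=O(E+\sqrt{pE}). \tag{13}
$$

Let $\kappa=(p+\sqrt{nE})/m=o(1)$. By (8), $\|N-N^0\|=O(\kappa)$.

Let $c_i$ be the mass of row $i$ of $Z_k$ outside the true cluster of $i$. Then $c\in[0,1]^n$ and $\|c\|_1\le2E$. If $g$ is constant on true clusters, only pairs joining different clusters contribute to

$$
g^\top L_kg'=\tfrac12\sum_{i,j}Z_{k,ij}(g_i-g_j)(g'_i-g'_j).
$$

Cauchy–Schwarz gives $(g^\top L_kg')^2\le2(g^\top L_kg)\sum_jc_jg_j'^2$. Since $\tilde\nu L_k\tilde\nu^\top\preceq m_kI$, it follows that

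$$
\|\Lambda z\|^2\le\frac2{m_k}\sum_jc_j(\epsilon_j^\top z)^2\qquad(z\in\mathbb R^p). \tag{14}
$$

By (8), $\|\Lambda\|^2=O(\kappa)$. Hence (9) and (10) apply, and $\|\Gamma\|^2=O(\kappa)$. Since $\nu_j=0$ on $G_k$, (10) also gives $\|\tilde B_k\|^2=O(m)$.

*Step 2: proof of (11).* Take the $yy$ block of (13). We have $\|\Omega_i-V^0\|_F=O(\sqrt\Theta)$ and $\|\Phi^*u\|_F/m=O(\sqrt{vE/m})$. Therefore, in Frobenius norm,

$$
V-V^0=\Phi^*u/m+o(\sqrt{\Theta E/m}).
$$

Both $V$ and $V^0$ are $I+o(1)$ in operator norm, so

$$
V^{-1}-(V^0)^{-1}=-\Phi^*u/m+o(\sqrt{\Theta E/m}).
$$

Lemma 9 now shows that $\Phi(V^{-1}-(V^0)^{-1})+vu$ has Euclidean norm $o(\Theta)\sqrt E$. By (9),

$$
q_k(i)-q_k^0(i)=\Phi\big(V^{-1}-(V^0)^{-1}\big)_i+J(\Omega_i,V)-J(\Omega_i,V^0)+o(v).
$$

By (5), the difference of Stein losses is $O(\Theta\sqrt{E/m})=o(\Theta)$. Together with Lemma 10, this proves (11).

*Step 3: proof of (12).* Its second inequality is trivial if $h_{ka}=0$. Otherwise there is $\psi\in\mathbb R^d$ with $\|\psi\|=1/h_{ka}$ and $\nu^\top\psi=\mathbf 1_{G_a}$. Put

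$$
s^2=\psi^\top T\psi\le h_{ka}^{-2}+t/m_k,\qquad\omega=T^{1/2}\psi/s .
$$

Then $\|\omega\|=1$, $\omega^\top\tilde\nu_i=1/s$ on $G_a$, and $1/s^2\ge(1-o(1))D_{ka}$.

Suppose first that $E\ge\log n$. We have $\|\Gamma y_i\|^2=\Phi(\Gamma^\top\Gamma)_i+O(\kappa)$ and

$$
\|\Phi(\Gamma^\top\Gamma)\|=O(p\kappa)=O(v+\sqrt{vE})=o(\Theta)\sqrt E .
$$

So $(\|\Gamma y_i\|^2)_i$ is negligible. By (10), for some negligible $r\ge0$,

$$
\|f_{k,j}\|\le\sqrt{r_j}\ \text{ on }G_k,\qquad\|f_{k,i}\|\ge(1-o(1))\sqrt{D_{ka}}-\sqrt{r_i}\ \text{ on }G_a. \tag{15}
$$

Suppose now that $E<\log n$. Then $\kappa=O(p/m)$, and (13) gives

$$
\|N_{xy}-N_{xy}^0\|=O\big(\sqrt p\,(\log n)^{3/2}/m\big)=o(\sqrt{p/m}).
$$

The rows of $N_{xy}$ are therefore flat, and $\Gamma y_i=\Lambda_yy_i+o(\sqrt v)$.

For $j\in G_k$, Lemma 7 with $z=\mathbf 1_{\{j\}}-\mathbf 1_{G_k}/m$ gives $c_j=O(E/\sqrt m)=o(1)$. By (14) and (7),

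$$
\|\Lambda_yy_j\|^2=O(c_jv+Ep\log n/m)=o(v).
$$

For $i\in G_a$, the bound $|(L_k\mathbf 1_{G_a})_j|\le c_j$ gives

$$
|\omega^\top\Lambda_yy_i|\le\frac1{sm_k}\sum_jc_j|y_j^\top y_i|=\frac{O(p+E\sqrt{p\log n})}{sm}=o(1/s).
$$

Thus (15) holds in this case too. Since $D_{ka}\le2\Theta$, squaring (15) and enlarging $r$ gives (12). Finally, add the vectors $r$ obtained for the different $k$. ∎

### A.4 Proof of the theorems and propositions

#### A.4.1 Proof of Theorem 1

Here $\Theta=O(v)$. For $i\in P_l$ and $k\ne l$, Lemma 10, condition (2) and the nonnegativity of $J$ give

$$
q_k(i)-q_l(i)-\|f_{l,i}\|^2\ge\delta v/2. \tag{16}
$$

So the first sum in Lemma 8 is at least $\delta vE'/2$.

For the second sum, put $z_j=(\|f_{k,j}\|^2-d)\mathbf 1\{j\in P_k\}$. Since $\sum_{j\in P_k}\|f_{k,j}\|^2=dm_k$ and each summand is $O(v)$, we have $z\perp\mathbf 1_{P_k}$ and $\|z\|^2=O(mv)$. By Lemma 7,

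$$
\sum_{i\notin P_k,\,j\in P_k}Z'_{k,ij}\|f_{k,j}\|^2\le dE'+|z^\top Z'_k\mathbf 1_{P_k^c}|=O(\sqrt v)E' .
$$

Hence $F_{Z^P}(Z')-F_{Z^P}(Z^P)\ge(\delta v/2-O(\sqrt v))E'$. Every minimizer has $E'=0$, and so equals $Z^P$. ∎

#### A.4.2 Proof of Theorem 2 and Proposition 6

By (A2) and (4), there is a constant $c>0$ such that, for $k\ne a$,

$$
J_{ka}+v\ge c\Theta,\qquad J_{ka}+D_{ka}-v\ge c\Theta. \tag{17}
$$

Indeed, the second expression is at least $\Theta$ if $D_{ka}=2\Theta$. Otherwise it is at least $\max(\delta v,J_{\min}-v)$.

Work on the event of Lemma 11. Let $Z\in\mathcal Z_t$, and let $Z'$ minimize $F_Z$. For $i\notin G_k$, split $w'_{k,i}=\sigma_{k,i}+\rho_{k,i}$, where

$$
\sigma_{k,i}=(Z'_k\mathbf 1_{G_k})_i,\qquad\rho_{k,i}=(Z'_k\mathbf 1_{G_k^c})_i .
$$

For $i\in G_a$, $j\in G_k$ and $k\ne a$, Lemma 11 gives, after enlarging $r$,

$$
q_k(i)-q_a(i)-\|f_{a,i}\|^2\ge J_{ka}+v(w_{a,i}-w_{k,i})-r_i, \tag{18}
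$$

$$
\|f_{k,i}-f_{k,j}\|^2-\|f_{k,j}\|^2\ge D_{ka}-r_i-r_j .
$$

Also $w_{a,i}-w_{k,i}\ge1-2e_i\ge-1$.

Insert these bounds into Lemma 8. Each $r_i$ receives total weight at most $3$, and these weights sum to at most $3E'$. Since $F_Z(Z')\le F_Z(Z^G)$,

$$
0\ge\sum_{k\ne a}\sum_{i\in G_a}\big[(J_{ka}+D_{ka}-v)\sigma_{k,i}+(J_{ka}+v-2ve_i)\rho_{k,i}\big]-o(\Theta)\big(E'+\sqrt{EE'}\big).
$$

The mass $\rho$ cannot concentrate on the old errors. Indeed, Lemma 7 applied to $Z'$ with $z_i=e_i\mathbf 1\{i\notin G_k\}$ gives

$$
\sum_{i\notin G_k}e_i\rho_{k,i}\le\sqrt{6E/m}\,E'=o(1)E'.
$$

By (17), we conclude that $c\Theta E'\le o(\Theta)(E'+\sqrt{EE'})$, that is,

$$
E'\le o(1)E .
$$

In particular $E'\le t$, so $Z'\in\mathcal Z_t$ and the argument can be repeated. After $o(\log n)$ steps we have $E\le1$.

When $E\le1$, a negligible vector has sup norm $o(\Theta)$. The same inequality then reads $c\Theta E'\le o(\Theta)E'$. Thus $E'=0$ and $Z'=Z^G$. This also applies at $Z=Z^G$, which proves Theorem 2.

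For Proposition 6, the added term changes the excess cost by

$$
-\beta v\sum_{k\ne a}\sum_{i\in G_a}w'_{k,i}(w_{a,i}-w_{k,i}).
$$

This replaces $v$ by $(1-\beta)v$ in (18). Under the modified hypothesis, (17) holds with the same replacement and a constant depending on $\beta$. The rest of the proof is unchanged. ∎

#### A.4.3 Proof of Corollaries 3 and 4

For $K=2$, part 1 of Corollary 3 is Theorem 2. If $h_{\min}^2\gg v$, then $h_{ka}^{-2}+t/m=t/m+o(1/v)$. Since $\Delta^2/(1+t\Delta^2/m)\le m/t$, the hypothesis of part 1 implies (4) with $\delta/2$ in place of $\delta$.

In part 2 we have $J_{\min}\le v$, so $J_{\max}=O(v)$ by (A2). Only group $k$ is mixed, with $\pi:=\pi_{ka}=t/(m+t)=o(1)$. By (5),

$$
J(\Sigma_a,\bar\Sigma_k)=J_{ka}+o(v),\qquad J(\Sigma_k,\bar\Sigma_k)=o(v).
$$

Moreover, $T_k\succeq(1-\pi)[\Sigma_k+\pi(\mu_a-\mu_k)(\mu_a-\mu_k)^\top]$, so

$$
\|\mu_a-\bar\mu_k\|^2_{T_k^{-1}}\le\frac{(1-\pi)\Delta_{ka}^2}{1+\pi\Delta_{ka}^2}\le\frac{\Delta_{ka}^2}{1+t\Delta_{ka}^2/m}.
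$$

The corresponding quantity for $\mu_k$ is $O(1)$ by (3). Thus (2) holds with $\delta/2$, and Theorem 1 applies.

In Corollary 4, each count $|P_k\cap G_a|$ with $k\ne a$ is $\operatorname{Binomial}(m,\alpha/K)$. At $\alpha=n/p^2$ its mean is $m/v$, which tends to infinity.

In part 1, w.h.p. all these counts are at most $t=(1-\delta/2)m/v$, and Theorem 2 applies. In part 2, w.h.p. $|P_k|=(1+o(1))m$ and $\pi_{ka}\ge(1+\delta/2)/v$ for all $k,a$. Also $J(\Sigma_a,\bar\Sigma_k)=O(J_{\max})=o(v)$ by (5). Hence (3) gives (2) with a smaller constant. Theorem 1 holds along every deterministic sequence of such partitions, so it applies conditionally on $P$. ∎

#### A.4.4 Proof of Theorem 5

At $Z^P$ we have $Q_k(i)=q_k(i)+\|f_{k,i}\|^2$. By (16), each point prefers its current group by at least $\delta v/2$. Thus $P$ is a fixed point of hard EM.

Now perturb each weight by at most $e^{-\delta v/10}$. All vectors $S_k^{-1/2}(X_i-\bar X_{P_k})$ have squared norm $O(p+\Delta_{\max}^2)=e^{o(v)}$. In these whitened coordinates, the means and covariances therefore change by at most $e^{-\delta v/10+o(v)}$, and each $Q_k(i)$ changes by $o(1)$. The next EM weights are within $O(e^{-\delta v/4})\le e^{-\delta v/10}$ of the indicators of $P$. Induction proves the first assertion.

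For the second assertion, let $Z\in\mathcal Z_t$ be an EM state. Decompose $S_k^{-1/2}(\hat\mu_k-\bar X_{G_k})=\hat f+\hat b$ as in Section A.1. The $y$ block of $\hat\mu_k-\bar X_{G_k}$ is that of $\mathcal E_0u/m_k$, so $\|\hat b\|=O(\sqrt{E/m})$. Hence $B_k^\top\hat b$ has norm $O(\sqrt E)$ and is negligible.

Let $\mu'$ be the $w_k$-weighted mean of the points in $G_k$. Then $\|\mu'-\bar X_{G_k}\|=O(\sqrt{E/m})$ by (7). These points carry at least half of the weight $m_k$, so

$$
S_k\succeq\tfrac12(\mu'-\hat\mu_k)(\mu'-\hat\mu_k)^\top .
$$

Together with $\|S_k^{-1}\|=O(1)$, this gives $\|\hat f\|=O(1)$.

Lemma 11 and (17) now yield, for some negligible $r$,

$$
Q_k(i)-Q_a(i)\ge J_{ka}+D_{ka}-v-r_i\ge c\Theta-r_i\qquad(i\in G_a,\ k\ne a).
$$

At most $o(1)E$ indices have $r_i>c\Theta/2$. Thus $E'\le o(1)E$ for hard EM, where $E'$ is an integer. For EM,

$$
E'\le o(1)E+O(ne^{-c\Theta/4})=o(1)E+o(1).
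$$

In both cases the new state lies in $\mathcal Z_t$, and iteration completes the proof. ∎
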